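# THE COMPLEXITY OF LINEAR COMPLEMENTARITY PROBLEMS WITH A PRESCRIBED QUADRIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We fix the quadric $z^T(Mz+q)=0$ of a linear complementarity problem and let only the skew-symmetric part of $M$ vary. For every nested, polynomially computable sequence of quadrics whose quadratic part has nonzero principal minors, we determine whether the resulting problem is polynomially solvable, PPAD-complete or NP-complete. When $q$ may also vary, the classification needs no assumption on the minors.

## KEYWORDS

Linear complementarity problem, quadric, copositive-plus matrix, polynomially bounded algorithm, PPAD-completeness, NP-completeness.

## 1. Introduction

The linear complementarity problem (LCP) $(q,M)$ asks for $z$ satisfying

$$w=Mz+q\ge 0,\qquad z\ge 0,\qquad z^Tw=0 .$$

Chung and Murty [6] view it as the search for a point of contact between the polyhedron $K=\{z\ge0: Mz+q\ge 0\}$ and the region $E=\{z: z^T(Mz+q)\le 0\}$. Their ellipsoid algorithms work because $E$ is convex when $M$ is positive semi-definite (PSD). They explain the NP-completeness of the negative definite case by the fact that $K$ then lies inside an ellipsoid, and they observe that the quadric of a P-matrix need be of neither kind. Now $E$ does not depend on the skew-symmetric part of $M$, while $K$ does. So we ask: **given the quadric, how hard can the LCP be?**

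Let $H$ be an infinite symmetric rational matrix and $q$ an infinite rational vector. We assume throughout that their leading blocks $H_n,q_n$ can be computed in time polynomial in $n$. An instance of the problem $[H;q]$ is an LCP $(q_n,H_n+\Sigma)$, where $\Sigma$ is any rational skew-symmetric matrix of order $n$. In the problem $[H]$, the vector is also part of the input. For finitely supported $z$ put

$$h(z)=z^THz,\qquad \ell(z)=q^Tz,\qquad f(z)=h(z)+\ell(z).$$

Two properties of $E=\{f\le0\}$ will matter. The first is the number $\kappa$ of nonconvex directions of $E$ at the origin, that is, the largest dimension (possibly infinite) of a subspace of $\{\ell=0\}$ on which $h$ is negative definite. The second is the condition

$$\text{if } z\ge 0 \text{ and } \ell(z)<0,\ \text{ then } h(z)>0 \text{ or } Hz=0. \tag{C}$$

Call $H$ *nondegenerate* if all its finite principal minors are nonzero. In that case (C) says that every ray of the orthant which enters $E$ transversally at the origin leaves $E$ again.

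Below, "polynomial" means that a solution can be found, or shown not to exist, in polynomial time. "NP-complete" refers to deciding whether a solution exists. "PPAD-complete" refers to finding a solution or a proof that $K=\emptyset$.

**THEOREM 1:** Let $H$ be nondegenerate. If $q\ge0$, or if $f\le0$ on the orthant, then $[H;q]$ is settled by testing $z=0$. In all other cases its complexity is as follows.

| | (C) holds | (C) fails |
|---|---|---|
| $\kappa=0$ | polynomial | polynomial |
| $\kappa=1$ | polynomial | NP-complete |
| $\kappa\ge2$ | PPAD-complete | NP-complete |

When (C) holds, every instance has a solution.

Recall that $H$ is *copositive-plus* if every $z\ge0$ satisfies $h(z)>0$ or $Hz=0$.

**THEOREM 2:** Let $H$ be arbitrary. If $H$ is not copositive-plus, $[H]$ is NP-complete. If $H$ is copositive-plus, $[H]$ is polynomial when every $H_n$ has at most one negative eigenvalue, and PPAD-complete otherwise.

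Translating a quadric can change its class. For $H=\operatorname{diag}(-1,-1,1,1,\dots)$, the problem $[H;q]$ is polynomial for $q=(1,1,-1,0,\dots)$, PPAD-complete for $q=(1,1,-1,2,0,\dots)$, and NP-complete for $q=(1,-1,0,\dots)$.

The earlier hardness results known to us construct a quadric to suit the instance. They include NP-completeness for negative definite [5,6] and copositive [10] matrices, and PPAD-completeness for strictly copositive matrices [1] and for games of constant rank [14]. For quadratic programs, one negative eigenvalue makes global minimization NP-hard [16]. Kontogiannis, Pagourtzis and Panageas [11] recently showed that finding a Kuhn–Tucker point is polynomial with one negative eigenvalue and CLS-complete with two. The main point here is that hardness holds for *every* quadric in the indicated classes, with no freedom to choose it.

Several of our tools are borrowed. Theorem 5 adapts Lemke's argument for copositive-plus matrices [13], and the bisection after it follows the algorithms for rank one games [2,15]. The simulation of a circuit by a linear program with decreasing weights is taken from Mehta [14]. Approximating a parabola by a small linear program goes back to Ben-Tal and Nemirovski [4], and we use the form given in [3,17].

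Section 2 contains the algorithms. Sections 3 and 4 prove PPAD-hardness and NP-hardness. Section 5 deduces Theorems 1 and 2, and Section 6 describes what is not covered.

We write $e$ for a vector of ones and $e_i$ for a unit vector. Subscripts $S,T$ select blocks. For a polytope $\Pi$ and a map $\Phi$, the variational inequality $\mathrm{VI}(\Pi,\Phi)$ asks for $x\in\Pi$ with $(x'-x)^T\Phi(x)\ge0$ for all $x'\in\Pi$. Numbers chosen "small enough" or "large enough" during an algorithm or reduction have polynomially many digits. In the reductions, objects depending only on $H$ and $q$ are constants. We use freely that convex quadratic programs and PSD LCPs are solvable in polynomial time [6,12].

## 2. LCPs THAT CAN BE PROCESSED IN POLYNOMIAL TIME

In this section $M,q$ are the data of a single instance, and $H=(M+M^T)/2$.

### SOME PRELIMINARY RESULTS

**THEOREM 3** (see [9]): There is a polynomial $P$ such that a rational linear system of size $L$ is feasible whenever some point satisfies each of its constraints to within $2^{-P(L)}$.

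**PROOF:** An infeasible system has a Farkas certificate of polynomial size, and this remains a certificate after such a small relaxation. Q.E.D.

**THEOREM 4:** If $\kappa=0$, the LCP is polynomial.

**PROOF:** Assume $q\ne0$. Solutions with $\ell(z)=0$ are found by minimizing the convex function $h$ over $K\cap\{\ell=0\}$. For $\sigma=\pm1$ consider the polyhedron

$$x\ge0,\qquad \theta\ge0,\qquad \ell(x)=\sigma,\qquad Mx+\theta q\ge0 .$$

On it the function $h(x)+\sigma\theta=x^T(Mx+\theta q)$ is convex and nonnegative. Its zeros with $\theta>0$ correspond, through $z=x/\theta$, to the solutions with $\sigma\ell(z)>0$. Given one minimizer of a convex quadratic program, the set of all minimizers is described by explicit linear constraints. So if the minimum is zero, a linear program finds a minimizer with $\theta>0$ whenever there is one. Q.E.D.

For the rest of this section assume (C). We may also assume that $q$ has a negative entry. For $\Lambda$ large enough, define the nonempty polytope

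$$\Omega=\{x\ge0:\ \ell(x)=-1,\ e^Tx\le\Lambda\}.$$

**THEOREM 5:** Suppose that $x$ minimizes $(Mx+r)^Tx'$ over $x'\in\Omega$, where $\|r\|$ is small enough. From $x$ and $r$ we can compute in polynomial time either a solution of the LCP, or a vector $\bar x\ge0$ with $H\bar x=0$, $M^T\bar x\le0$ and $\ell(\bar x)<0$. The latter proves that $K=\emptyset$.

**PROOF:** Consider the conditions

$$x\in\Omega,\quad w=Mx+\theta q+\nu e\ge0,\quad \nu\ge0,\quad x^Tw=0,\quad \nu(\Lambda-e^Tx)=0. \tag{1}$$

By linear programming duality they can be met with $w$ shifted by $r$. Fixing which member of each complementary pair vanishes makes them linear, so Theorem 3 yields an exact solution, which we again call $(x,\theta,\nu)$. It satisfies $\theta=h(x)+\nu\Lambda\ge0$.

Suppose $\nu=0$. If $\theta>0$, then $x/\theta$ solves the LCP. If $\theta=0$, then $Hx=0$ by (C), so $M^Tx=-Mx\le0$, and we take $\bar x=x$.

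Suppose $\nu>0$, so that $e^Tx=\Lambda$. Consider the polyhedron of triples $(x,\theta,\nu)\ge0$ with $\ell(x)=-1$, $w\ge0$, and the same choice of vanishing $x_i$ or $w_i$. For $\Lambda$ large enough, all vertices of all such polyhedra have $e^Tx<\Lambda$. Hence linear programming finds a recession direction $(v,\theta',\nu')$ with $v\neq0$.

We have $\ell(v)=0$, and complementarity gives $h(v)+\nu'e^Tv=0$. By (C), $h(x+sv)\ge0$ for all $s\ge0$. It follows that $h(v)=0$, $\nu'=0$ and $v^THx\ge0$. Complementarity also gives

$$v^TMx+\nu e^Tv=0,\qquad x^TMv-\theta'=0 .$$

Adding these, $\theta'=2v^THx+\nu e^Tv>0$. Since $Mv+\theta'q$ is nonnegative and orthogonal to $v$, the vector $v/\theta'$ solves the LCP. Q.E.D.

### THE ALGORITHM

Let $\kappa\le1$. By diagonalizing $h$ on $\{\ell=0\}$, find a rational vector $a$ such that $h(x)+(a^Tx)^2\ge0$ on this hyperplane. Fix $\varepsilon>0$ small enough. For real $s$ let $x(s)$ solve

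$$\mathrm{VI}\big(\Omega,\ Mx+(a^Tx-s)a+\varepsilon x\big),$$

and put $\varphi(s)=a^Tx(s)-s$. Begin with the interval $|s|\le\Lambda\|a\|_1$.

**GENERAL STEP:** Evaluate $\varphi$ at the midpoint $s$. If $|\varphi(s)|\le\varepsilon$, go to the final step. Otherwise keep the right half of the interval if $\varphi(s)>0$, and the left half if $\varphi(s)<0$.

**FINAL STEP:** Apply Theorem 5 to $x(s)$, with $r=\varphi(s)a+\varepsilon x(s)$.

### PROOF OF THE ALGORITHM

The map defining $x(s)$ is strongly monotone on $\Omega$, with modulus $\varepsilon$. So $x(s)$ is unique, and it is obtained from a PSD LCP after eliminating one variable by $\ell(x)=-1$. Adding the variational inequalities for $s$ and $s'$ gives $\|x(s)-x(s')\|\le\|a\|\,|s-s'|/\varepsilon$. Thus $\varphi$ has Lipschitz constant $1+\|a\|^2/\varepsilon$. It is nonnegative at the left end of each interval and nonpositive at the right end. So the final step is reached after polynomially many steps.

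**THEOREM 6:** Under (C) the LCP is in PPAD, and it is polynomial if $\kappa\le1$.

**PROOF:** Only the first claim remains. Let $x'$ be the projection of $x-Mx$ onto $\Omega$. The map $x\mapsto x'$ is Lipschitz and polynomially computable. Finding a point that it moves by at most a distance given in binary is therefore in PPAD [8, Section 2]. Apply Theorem 5 to $x'$, with $r=(M-I)(x-x')$. Q.E.D.

## 3. LCPs ASSOCIATED WITH TWO NONCONVEX DIRECTIONS

A *linear circuit* computes a map $F:[0,1]^k\to[0,1]^k$ using addition, maximum, rational constants, and multiplication by rational constants. Mehta [14, Theorem 14] proved that finding an exact fixed point is PPAD-hard for $k=2$. Every linear circuit can be rewritten in polynomial time as

$$y_i=\max\{0,L_i(t,y_1,\dots,y_{i-1})\},\qquad i=1,\dots,m,$$

with affine $L_i$. Here $y(t)$ denotes the resulting vector, and its last $k$ entries are $F(t)$. We write $o$ for the last $k$ entries of any vector $y$.

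### SOME PRELIMINARY RESULTS

We first simulate a circuit by a variational inequality whose symmetric part is completely prescribed.

**THEOREM 7:** Let $k\le2$, let $\Gamma=\operatorname{diag}(\gamma_j)$ be a positive rational diagonal matrix of order $k$, let $F$ be a linear circuit, and let $0<\eta<1$. In time polynomial in the size of these data we can construct a polytope $\Pi$ of points $(t,\xi)$, with $t\in[0,1]^k$ and $\xi\ge0$, and a map

$$\Phi(t,\xi)=J(t,\xi)+c-(\Gamma t,0),\qquad J^T=-J, \tag{2}$$

with the following properties. For a box $Q\subset[0,1]^k$ with nonempty interior, let $\Pi_Q=\Pi\cap\{t\in Q\}$. Then some point satisfies all the inequalities of $\Pi_Q$ strictly, and every solution of $\mathrm{VI}(\Pi_Q,\Phi)$ with $F(t)\in Q$ satisfies $\|F(t)-t\|\le\eta$.

**PROOF:** Let $a\ge1$ bound the absolute values of all coefficients of the $L_i$, and put $U=(a(k+m+1))^{m+1}$. Let $\Pi_0$ be the polytope of points $\pi=(t,y)$ with

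$$t\in[0,1]^k,\qquad 0\le y_i\le U,\qquad y_i\ge L_i(t,y).$$

It contains every $(t,y(t))$. For interior $t$, the recursion $y_i=1+\max\{0,L_i\}$ gives a point satisfying its inequalities strictly. Put

$$d_i=\frac{\eta^2}{2U}(5a)^{-i},\qquad \varepsilon=\frac{\eta^2d_m}{6},\qquad \Phi_0(\pi)=(t-o,\ d).$$

*Step 1.* Suppose that $\pi\in\Pi_0$, that $t$ and $F(t)$ lie in $Q$, and that

$$(\pi'-\pi)^T\Phi_0(\pi)\ge-\varepsilon\quad\text{for all }\pi'\in\Pi_0\text{ with }t'\in Q. \tag{3}$$

We claim that $\|F(t)-t\|\le\eta$. Let $\Delta=y-y(t)$. The constraints give $\Delta_i\ge-a\sum_{j<i}|\Delta_j|$, and hence $|\Delta_i|\le\Delta_i+2a\sum_{j<i}|\Delta_j|$. Since $2a\sum_{i>j}d_i\le d_j/2$, summing with weights $d_i$ gives $\sum_i d_i|\Delta_i|\le2d^T\Delta$.

Taking $\pi'=(t,y(t))$ in (3) gives $d^T\Delta\le\varepsilon$, so $\|\Delta\|_1\le2\varepsilon/d_m$. Taking $\pi'=(F(t),y(F(t)))$ now gives

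$$\|F(t)-t\|^2\le\varepsilon+\|\Delta\|_1+U\sum_i d_i\le\eta^2 .$$

*Step 2.* Choose $\alpha$ so large that each $\beta_j=1+\alpha\gamma_j$ is at least $U^2/\varepsilon$. Define

$$\Psi(\pi)=\sum_{j=1}^k\frac{\beta_j}{2}\Big(t_j-\frac{o_j}{2\beta_j}\Big)^2,\qquad \Phi_1(\pi)=J_0\pi+(0,d)-(\alpha\Gamma t,0).$$

Here $J_0$ is the skew-symmetric map with $-o_j/2$ in position $t_j$, with $t_j/2$ in position $o_j$, and zero elsewhere. Then $\Phi_1+\nabla\Psi$ differs from $\Phi_0$ only by the terms $o_j/(4\beta_j)$ in the positions $o_j$. These change the left side of (3) by at most $\varepsilon/2$.

*Step 3.* We replace $\Psi$ by a linear program. Let $\psi(s)=s(1-s)$ and $\tau(s)=\min\{2s,2-2s\}$. On $[0,1]$ we have $4\psi(s)=\tau(s)+\psi(\tau(s))$, and $v+\psi(v)$ is increasing. So the constraints

$$v_0=s,\qquad 0\le v_i\le\tau(v_{i-1})\quad(i=1,\dots,N) \tag{4}$$

imply $\psi(s)\ge\sum_{i=1}^N4^{-i}v_i+4^{-N}\psi(v_N)$, with equality when every $v_i=\tau(v_{i-1})$.

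Put $s_j=(1+t_j-o_j/(2\beta_j))/3$, which lies in $[1/6,2/3]$. Then $\Psi=\sum_j\frac{\beta_j}{2}(1+3s_j-9\psi(s_j))$. Let $\Pi$ be $\Pi_0$ together with one copy of (4) for each $s_j$, so that $\xi=(y,v)$. The new inequalities hold strictly when $v_i=\tau(v_{i-1})/2$.

Let $\hat\Psi(\pi,v)$ be the affine function obtained from $\Psi$ by replacing each $\psi(s_j)$ with its sum $\sum_i4^{-i}v_i$. Then $\hat\Psi\ge\Psi$ on $\Pi$. Also, each $\pi\in\Pi_0$ has an extension with $\hat\Psi\le\Psi+C4^{-N}$, where $C=2\sum_j\beta_j$.

Define $\Phi=(\Phi_1+\nabla\hat\Psi)/\alpha$, with $\Phi_1$ extended by zeros. This has the form (2). A solution $(\pi,v)$ of $\mathrm{VI}(\Pi_Q,\Phi)$ satisfies

$$(\pi'-\pi)^T\Phi_1(\pi)+\Psi(\pi')-\Psi(\pi)\ge-C4^{-N}$$

for all $\pi'\in\Pi_0$ with $t'\in Q$. Apply this at the point $\pi+\vartheta(\pi'-\pi)$, where $\vartheta=\varepsilon/(4C)$. Since $\Psi(\pi'-\pi)\le C$, we get

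$$(\pi'-\pi)^T(\Phi_1+\nabla\Psi)(\pi)\ge-C4^{-N}/\vartheta-C\vartheta .$$

For a polynomially bounded $N$ the right side is at least $-\varepsilon/2$. By Step 2 this gives (3). Q.E.D.

Next we place this problem on a prescribed quadric. A *frame of dimension* $k$ consists of a set $S=\{1,\dots,r\}$, a rational vector $x^0\in R^S$, and rational matrices $Y,Y'$, where $Y$ has $k$ columns, such that:

- $\ell(x^0)=-1$, and the columns of $(Y,Y')$ form a basis of $\{\ell=0\}\cap R^S$;
- $\Gamma=-Y^TH_SY$ is positive diagonal, and $Y^TH_SY'=0$;
- $x(t,g)=x^0+Yt+Y'g$ is positive for all $t,g$ in their unit cubes.

If $\kappa\ge k$ and $S$ is large enough, every rational $x^0>0$ with $\ell(x^0)=-1$ belongs to a frame, whose columns can be taken arbitrarily short.

**THEOREM 8:** Fix a frame, and let $\Pi,\Phi$ be given by Theorem 7 for its matrix $\Gamma$. In polynomial time we can construct an instance of $[H;q]$ with the following properties.

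(a) From any solution we can compute in polynomial time a solution $(t,\xi)$ of $\mathrm{VI}(\Pi,\Phi)$, and a point $g$ of the unit cube, with $h(x(t,g))\ge0$.

(b) The instance has a solution if $h(x(t,g))>0$ for all $t,g$ in their cubes.

(c) Let $k=1$, and let $t^*\in[0,1)$ be a rational whose size is within a polynomial bound given in advance. Suppose that $h(x(t,g))>0$ whenever $t\in[t^*,1]$, and that no solution of $\mathrm{VI}(\Pi_{[t^*,1]},\Phi)$ has $t=t^*$. Then the instance has a solution.

**PROOF:** *The limit problem.* Every $x\in R^S$ is uniquely of the form $\sigma x^0+Yt+Y'g$, with $\sigma=-\ell(x)$. So $\sigma$, $g$ and $\pi=(t,\xi)$ are linear functions of $X=(x,\xi)$.

Take the inequalities of $\Pi$, including $0\le t\le e$ and $\xi\ge0$, together with $0\le g\le e$. Multiply their constant terms by $\sigma$, and write the result as $AX\ge0$. Since $\Pi$ is bounded, every nonzero $X$ with $AX\ge0$ has $\sigma>0$ and $X\ge0$. There is also a point $\bar X$ with $\sigma=1$ and $A\bar X>0$.

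Put $\tilde c=c-(Y^TH_Sx^0,0)$, and define a skew-symmetric matrix $B$ by

$$X'^TBX=\pi'^TJ\pi+\sigma\,\tilde c^T\pi'-\sigma'\,\tilde c^T\pi .$$

Let $\hat H$ and $\hat q$ be $H_S$ and $q_S$ padded with zeros to the dimension of $X$, and set

$$M^0=\begin{pmatrix}\hat H+B&-A^T\\A&0\end{pmatrix},\qquad q^0=\begin{pmatrix}\hat q\\0\end{pmatrix}.$$

Consider a nonzero solution of

$$z=(X,\mu)\ge0,\quad\theta\ge0,\quad M^0z+\theta q^0\ge0,\quad z^T(M^0z+\theta q^0)=0. \tag{5}$$

If $X=0$, multiplying the first block of inequalities by $\bar X$ gives $-\mu^TA\bar X-\theta\ge0$. This forces $\mu=0$ and $\theta=0$, which is excluded. So $X\ne0$, and we may scale to $\sigma=1$. The last equation in (5) then reads $\theta=h(x)$.

For any $X'$ with $AX'\ge0$ and $\sigma'=1$, the complementarity conditions give $(X'-X)^T(\hat H+B)X\ge0$. When $g'=g$, the left side equals $(\pi'-\pi)^T\Phi(\pi)$. Therefore

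$$\pi\text{ solves }\mathrm{VI}(\Pi,\Phi),\qquad\text{and}\qquad\theta=h(x(t,g)). \tag{6}$$

*The instance.* Let $n$ be the order of $M^0$, and let $D=\operatorname{diag}(I_r,\delta I_{n-r})$. Let $\tilde M$ have symmetric part $DH_nD$ and the same skew-symmetric part as $M^0$. Put $\tilde q=Dq_n$.

Our instance is $(q_n,D^{-1}\tilde MD^{-1})$. Its matrix has symmetric part $H_n$, and it is equivalent to $(\tilde q,\tilde M)$ by diagonal scaling. For $\delta\le1$, the entries of $\tilde M-M^0$ and $\tilde q-q^0$ are at most $\delta$ times the largest absolute entry of $H_n,q_n$. We take $\delta$ small enough for the applications of Theorem 3 below.

*Proof of (a).* Let $z$ solve $(\tilde q,\tilde M)$, and scale $(z,1)$ so that its entries sum to one. This point nearly satisfies the linear system formed by (5), this normalization, and the complementary pattern of $z$. By Theorem 3 the system has an exact solution, which linear programming finds. Now use (6).

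*Proof of (b).* A matrix $M$ is $R_0$ if the LCP $(0,M)$ has only the zero solution. We use the following facts [7, Section 6.1]. The degree of an $R_0$ matrix is constant along paths of $R_0$ matrices, and it equals one for positive definite matrices. If it is nonzero, the LCP is solvable for every vector.

By (6) and the hypothesis, (5) has no nonzero solution with $\theta=0$. The rounding in (a), with the equation $\theta=0$ added, shows that the whole segment from $\tilde M$ to $M^0$ is $R_0$.

Next move $\hat H$ linearly to $I$. Along this path, a nonzero solution of the homogeneous LCP would again have $X\ne0$ and $AX\ge0$. It would also satisfy $(1-s)h(x)+s\|X\|^2=0$ for some $s\in[0,1]$, which is impossible. Finally move the zero block to $I$, through positive definite matrices. Thus $\tilde M$ has degree one.

*Proof of (c).* Append the row $t-t^*\sigma\ge0$ to $A$. Give the new variable zero entries in the symmetric part and in $\tilde q$. We chose $\delta$ small enough for this enlarged problem too, using the bound on the size of $t^*$. The proof of (b), applied to $\Pi_{[t^*,1]}$, shows that the enlarged LCP has a solution.

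If the new variable were positive there, the new constraint would be tight in its complementary pattern. Rounding as in (a) would then give a solution of $\mathrm{VI}(\Pi_{[t^*,1]},\Phi)$ with $t=t^*$. So the new variable is zero, and deleting it leaves a solution of $(\tilde q,\tilde M)$. Q.E.D.

### THE REDUCTION

**THEOREM 9:** Suppose that $\kappa\ge2$ and that some $z\ge0$ has $\ell(z)<0<h(z)$. Then $[H;q]$ is PPAD-hard, even on instances that have a solution.

**PROOF:** Choose a frame of dimension two on which $h(x(t,g))>0$. Given a linear circuit $F$ with $k=2$, apply Theorems 7 and 8 with $\eta$ small enough. The instance has a solution, and any solution yields $t$ with $\|F(t)-t\|\le\eta$. Fix the branch taken by each maximum at $t$. The equation $F(t)=t$ becomes a linear system, and Theorem 3 gives an exact fixed point. Q.E.D.

## 4. LCPs ASSOCIATED WITH ONE NONCONVEX DIRECTION

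All our problems are in NP, since one can guess the complementary pattern and solve a linear program. We give two reductions, because either one alone would miss some quadrics.

**THEOREM 10:** Suppose that $\kappa\ge1$ and that $h$ takes both signs on $\{z\ge0:\ell(z)<0\}$. Then $[H;q]$ is NP-complete.

**PROOF:** For large $S$, the function $h$ takes both signs on $\{x\in R^S:x>0,\ \ell(x)=-1\}$. On a segment joining points of opposite sign it has a simple root $\bar x$. So $u\mapsto u^TH\bar x$ is a nonzero functional on $\{\ell=0\}\cap R^S$.

The vectors $u$ of this subspace with $h(u)<0$ form a nonempty, open, symmetric set. Hence one of them has $u^TH\bar x>0$. Shrink it, take $Y$ to be a rational vector near $u$, and take $x^0$ to be a rational point near $\bar x-\frac38u$. With $Y'$ short, we obtain a frame of dimension one satisfying

$$h(x(t,g))<0\ \text{ for } t\le\tfrac14,\qquad h(x(t,g))>0\ \text{ for } t\ge\tfrac12. \tag{7}$$

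Given a formula in conjunctive normal form with $m$ variables, put

$$b_1=4t-2,\qquad b_{j+1}=\min\{3b_j,\,3-3b_j\}.$$

Give the literals of variable $j$ the values $b_j$ and $1-b_j$. Let $V(t)$ be the minimum, over all clauses, of the largest value of a literal in the clause. Put $F(t)=\max\{0,\min\{1,6V(t)-3\}\}$, and apply Theorems 7 and 8 with $\eta=1/8$.

Suppose the formula is unsatisfiable. Then $V\le1/2$ everywhere, since otherwise setting variable $j$ true exactly when $b_j>1/2$ would satisfy it. So $F=0$, and every solution of $\mathrm{VI}(\Pi,\Phi)$ has $t\le1/8$. By (7) and Theorem 8(a), the LCP has no solution.

Suppose the formula has a satisfying assignment. Let $b_m\in\{0,1\}$ be the value of its last variable. Working backwards, put $b_j=1-b_{j+1}/3$ if variable $j$ is true, and $b_j=b_{j+1}/3$ if it is false. This determines $t^*\in[1/2,3/4]$, of size $O(m)$, with $V(t^*)\ge2/3$ and hence $F(t^*)=1$. Since $1-t^*>\eta$, Theorem 7 shows that no solution of $\mathrm{VI}(\Pi_{[t^*,1]},\Phi)$ has $t=t^*$. By (7) and Theorem 8(c), the LCP has a solution. Q.E.D.

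The second reduction transfers the knapsack problem of [5,6] by a principal pivot.

**THEOREM 11:** Let $S$ be a finite index set. Let $A$ be a nonsingular rational matrix with symmetric part $H_S$, such that $p=-A^{-1}q_S>0$. Let $u\in R^S$ be rational, with no zero entry, and with $\ell(u)=0$ and $h(u)<0$. Suppose that, whenever $u_j<0$, row $j$ of $A^{-1}$ is nonnegative and $(A^{-1}A^Tu)_j<0$. Then $[H;q]$ is NP-complete.

**PROOF:** *A stable knapsack LCP.* Let $a_1,\dots,a_m,b$ be positive integers with sum $W$. We ask whether some of the $a_i$ sum to $b$. Let $(q^*,M^*)$ be the LCP with rows

$$a_i-\zeta_i\ \ (i\le m),\qquad \tfrac12-b+\sum_{i\le m}\zeta_i-\zeta_{m+1},\qquad \tfrac12+b-\sum_{i\le m}\zeta_i-\zeta_{m+2}.$$

The matrix $M^*$ is lower triangular with diagonal $-1$. Let $\tilde M$ be any matrix whose entries are within $\eta=1/(16W(m+1))$ of those of $M^*$.

A feasible $\zeta$ for $(q^*,\tilde M)$ satisfies $\|\zeta\|_1\le3W+(2m+2)\eta\|\zeta\|_1$, and so $\|\zeta\|_1\le4W$. In a solution, each $\zeta_i$ with $i\le m$ is therefore zero or within $4W\eta$ of $a_i$. The last two rows show that the corresponding subset sum is within $\frac12+4W(m+1)\eta<1$ of $b$, so it equals $b$.

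Conversely, given a subset with sum $b$, set the rows in the subset and the variables outside it to zero. The resulting diagonally dominant system has a solution with $\|\zeta\|_1\le4W$. The same estimates show that this solves the LCP. Thus $(q^*,\tilde M)$ is solvable exactly when the knapsack problem is.

*The instance.* By adding items larger than $b$, assume that $S\subset\{1,\dots,n\}$, where $n=|S|+m+2$. Let $T$ be the complement of $S$, renumbered $1,\dots,m+2$. Fix a rational $v\in R^S$ with $\ell(v)=1$. For parameters $\lambda>0$ and $0<\delta\le1$, let $Y$ be the $S\times T$ matrix with columns

$$Y_{.i}=\lambda u+\big(\delta^iq^*_i-(q_T)_i\big)v .$$

Define

$$M_{SS}=A,\qquad M_{TS}=-Y^TA,\qquad M_{ST}=2H_{ST}+A^TY,\qquad M_{TT}=H_T+\Sigma,$$

where the skew-symmetric matrix $\Sigma$ is still free. Then $M$ has symmetric part $H_n$. The equations $w=Mz+q_n$ are equivalent to

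$$z_S=p+A^{-1}w_S-A^{-1}M_{ST}z_T,\qquad w_T+Y^Tw_S=q'+M'z_T. \tag{8}$$

Here $q'_i=\delta^iq_i^*$ and $M'=M_{TT}+Y^TM_{ST}$. The symmetric part of $M'$ is

$$G=H_T+Y^TH_{ST}+H_{TS}Y+Y^TH_SY,$$

and by choosing $\Sigma$ we can make $M'$ any matrix with this symmetric part.

Choose $\lambda$ large enough that the following hold for all $\delta\le1$:

- each $g_i=-G_{ii}$ is at least one;
- row $j$ of $Y$ has all entries at least one when $u_j>0$;
- row $j$ of $A^{-1}M_{ST}$ is nonpositive when $u_j<0$.

With $\lambda$ fixed, $G$ and $M_{ST}$ are bounded independently of $\delta$. For $i>j$ set

$$M'_{ij}=\delta^{i-j}g_jM^*_{ij},\qquad M'_{ji}=2G_{ij}-M'_{ij}.$$

The matrix $\tilde M=\operatorname{diag}(\delta^{-i})\,M'\operatorname{diag}(\delta^j/g_j)$ agrees with $M^*$ on and below the diagonal, and is $O(\delta)$ above it. So for $\delta$ small enough, $(q',M')$ is a diagonal scaling of an LCP $(q^*,\tilde M)$ as above. In particular, every feasible point of $(q',M')$ satisfies

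$$\|z_T\|_1\le4W\delta,\qquad \|q'+M'z_T\|_\infty\le5W\delta. \tag{9}$$

*Equivalence.* Let $z$ solve $(q_n,M)$. If $u_j<0$, the first equation in (8) gives $z_j\ge p_j>0$, so $w_j=0$. The second equation then gives

$$q'+M'z_T\ge(e^Tw_S)\,e\ge0 .$$

So $z_T$ is feasible for $(q',M')$, and by (9) both $z_T$ and $w_S$ are $O(\delta)$. For $\delta$ small enough, (8) now shows that $z_S>0$. Hence $w_S=0$, and $z_T$ solves $(q',M')$.

Conversely, a solution of $(q',M')$ extends through (8), with $w_S=0$ and $z_S>0$, to a solution of $(q_n,M)$. Q.E.D.

**THEOREM 12:** Suppose that $q$ has entries of both signs, and that some $u\ge0$ has $\ell(u)=0$ and $h(u)<0$. Then $[H;q]$ is NP-complete.

**PROOF:** Take a set $S$ of odd cardinality $r$ that contains the support of $u$ and entries of $q$ of both signs. After a small perturbation, $u$ is rational and positive on $S$. Near $u$ choose a rational $x>0$ in $R^S$ with $\ell(x)>0>h(x)$, and put $p=-(\ell(x)/h(x))\,x$. Then $p>0$ and $f(p)=0$, so $b=-(H_Sp+q_S)$ is orthogonal to $p$.

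Let $\Sigma_1$ be a rational skew-symmetric matrix whose kernel is spanned by $p$, and put

$$A=H_S+\frac{bp^T-pb^T}{p^Tp}+\lambda\Sigma_1 .$$

Then $Ap=-q_S$. The coefficient of $\lambda^{r-1}$ in $\det A$ is a nonzero multiple of $h(p)$, which is negative. So $A$ is nonsingular for some rational $\lambda$, and Theorem 11 applies. Q.E.D.

## 5. THE CLASSIFICATION

**PROOF OF THEOREM 1:** We use one observation twice. If $z\ge0$ is nonzero and is a local extremum of $h$ on the orthant, then $Hz$ vanishes on the support of $z$. This is impossible for nondegenerate $H$.

If $q\ge0$, then $z=0$ is a solution. If $f\le0$ on the orthant, then $h\le0$ and $\ell\le0$ there. A nonzero solution would have $h(z)=0$ and would maximize $h$, so none exists. Assume from now on that neither case occurs. Theorem 4 gives the row $\kappa=0$.

Suppose (C) holds. By nondegeneracy, $h(z)>0$ whenever $z\ge0$ and $\ell(z)<0$. Theorems 6 and 9 give the remaining entries of the first column. Since $\mathrm{VI}(\Omega,Mx)$ always has a solution, and the second alternative of Theorem 5 cannot occur, every instance is solvable.

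Suppose (C) fails and $\kappa\ge1$. By the observation, $h$ is negative somewhere on $Z=\{z\ge0:\ell(z)<0\}$. If $h$ is also positive somewhere on $Z$, Theorem 10 applies.

Otherwise $h\le0$ and $f\le0$ on $\{z\ge0:\ell(z)\le0\}$, which is the closure of $Z$. Since $f$ is positive somewhere on the orthant, $q$ has entries of both signs. For large $S$, the positive vectors therefore form a nonempty open subset of $\{\ell=0\}\cap R^S$. On this subset $h\le0$, and $h$ does not vanish identically because $\kappa\ge1$. So Theorem 12 applies. Q.E.D.

**PROOF OF THEOREM 2:** Suppose $H$ is copositive-plus. Then (C) holds for every $q$, and $\kappa$ is at most the number of negative eigenvalues. So Theorem 6 gives both upper bounds.

If $h$ is negative definite on a rational plane, choose a finitely supported rational $q$ that is orthogonal to the plane and has a negative entry. Then $\kappa\ge2$. For large $S$, the nonzero form $h$ cannot vanish on the open set $\{z\in R^S:z>0,\ \ell(z)<0\}$, so it is positive somewhere there. Theorem 9 applies.

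Suppose next that $h$ is negative somewhere on the orthant. Choose a rational $u$ with $h(u)<0$ that is positive on a finite set $S$, where $|S|\ge2$. Any nonzero rational $q\in R^S$ orthogonal to $u$ satisfies the hypotheses of Theorem 12.

It remains to treat the case in which $h\ge0$ on the orthant, but some $x\ge0$ has $h(x)=0$ and $Hx\ne0$. Choose such an $x$ with minimal support $I$. Since $x$ minimizes $h$ on the orthant, $Hx\ge0$, $H_Ix=0$, and $H_I$ is PSD.

The kernel of $H_I$ is spanned by $x$. Otherwise $x$ would be a sum of two nonnegative kernel vectors of smaller support, and one of them would contradict minimality. In particular, we may take $x$ rational.

Choose $j$ with $\rho=(Hx)_j>0$, and let $S=I\cup\{j\}$. Then $H_Sx=\rho e_j$. A kernel vector of $H_S$ therefore has zero $j$th entry, so it is a multiple of $x$, and hence zero. Thus $H_S$ is nonsingular, and row $j$ of its inverse is $x^T/\rho\ge0$.

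Let $u=x-\eta e_j$ for a small rational $\eta>0$. Then

$$h(u)=-2\eta\rho+\eta^2H_{jj}<0,\qquad x^TH_Su=-\eta\rho<0,\qquad (H_Su)_j>0 .$$

So $H_Su$ has entries of both signs, and some rational $p>0$ is orthogonal to it. Put $q_S=-H_Sp$, with $q$ zero elsewhere. Theorem 11 applies with $A=H_S$. Q.E.D.

## 6. OTHER LCPs

When $H$ has a zero principal minor and $q$ is fixed, two tangential positions of the quadric are not classified here for $\kappa\ge1$. In the first, $h\ge0$ on $\{z\ge0:\ell(z)<0\}$ although (C) fails. In the second, the orthant lies in $E$ and touches its boundary away from the origin. Theorem 11 covers some quadrics of the first kind.

The reductions use the nesting of the matrices $H_n$, which keeps the block $S$ fixed as $n$ grows. Some condition of this kind is needed. The matrix $I-2ee^T/(2n-1)$ of order $n$ is negative at $e$, but all its proper principal submatrices are positive definite. Whatever the skew-symmetric part, its LCP is settled by $n$ positive definite LCPs, one for each choice $z_i=0$, and one linear program for the case $w=0$.

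The skew-symmetric matrices we construct have entries with polynomially many digits, and we do not know the classification for polynomially bounded entries. Nor do our results settle the question of [6] about P-matrices. Being a P-matrix is not a property of the quadric, and our hard instances are not claimed to have it.
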